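\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{The Minimal Sample Size for Determining The Numbers of Factors in a Two-Way Factor Model with Strongly Mixing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed to determine the numbers of row and column factors of a $p\times q$ matrix time series. Let $\delta,\omega$ be the factor strength indices and let $D=p^\delta q^\omega\to\infty$. Xia (2025) allows $\alpha$-mixing errors and requires $n\gg D^2$. Suppose that the mixing coefficients are $O(h^{-a})$ with $a>1$, that the numbers of factors are bounded, that the factors satisfy a small-ball condition, and that the row and column covariances of the errors are smaller than the factor strength by a power of $D$. We prove that the minimal sample size is then, up to constant factors,
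\[
(\log D)^{\frac12-\frac1{4a}}\exp\sqrt{\frac{2\log 2}{a}\log D}.
\]
The lower bound holds for a known, stationary, serially uncorrelated error process with identity covariance. The upper bound is attained by the eigenvalue ratios of a harmonic mean of blockwise Gram matrices, tuned with the parameters of the model class. In the same class, the max-type and sum-type ratio estimators can be inconsistent whenever $n\to\infty$ and $n=o(D^{1+1/a})$.
\end{abstract}

\section{Introduction}

Matrix-variate time series often have many rows and columns but few time points. The two-way factor model of Wang et al.\ (2019) reduces both dimensions, and its use begins with the choice of the numbers of row and column factors. Most rules for this choice descend from the eigenvalue ratios of Lam and Yao (2012) and Ahn and Horenstein (2013). The problem is hardest for weak factors, each of which explains a fraction of order $1/D$ of the total variation, where $D=p^\delta q^\omega\to\infty$.

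The existing theory describes the errors in different ways. Chen et al.\ (2022) and Han et al.\ (2022, 2024) work with Gaussian errors that are independent over time. The last of these papers gives statistical and computational lower bounds for the loading spaces. Chen and Lam (2024) treat weak factors with errors generated by linear processes. Yu et al.\ (2022) and Chen and Fan (2023) allow mixing errors, with pervasive factors and further restrictions on higher moments. Xia (2025) combines weak factors with errors that are only $\alpha$-mixing and nearly uncorrelated in time. That paper proposes a max-type ratio (MR) and a sum-type ratio (SR) of white-noise statistics, and states their consistency under the condition $Dn^{-1/2}\to0$.

We study how far this condition can be relaxed. If the cross-correlation of the errors is unrestricted, a two-point argument shows that it cannot be relaxed at all (Theorem~\ref{th:cross}). The interesting case is the one in which the row and column covariances of the errors have no eigenvalue comparable with the factors. In this case, under the conditions of Section~2, we show that the minimal sample size has the exact order
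\begin{equation}\label{eq:nstar}
n_*(D)=(\log D)^{\frac12-\frac1{4a}}\exp\sqrt{\frac{2\log 2}{a}\log D},
\end{equation}
where $a>1$ is the polynomial mixing exponent. This is smaller than every power of $D$ and larger than every power of $\log D$. It depends on $a$ even though the mixing coefficients are summable. To our knowledge, neither a lower bound of this kind nor a subpolynomial upper bound was available for the two-way model under mixing and second moment conditions on the errors.

For the lower bound, we assemble a white noise from about $D$ temporary factors. Many of them outlive the sample, and a true factor can hide among these. The noise is nevertheless mixing, because its past does not reveal which of them will survive. For the upper bound, we average Gram matrices harmonically, which retains a direction only if it is prominent throughout the sample. We then prove that no mixing process in the class can keep directions prominent for longer than our example does, up to a constant factor. We also show that MR and SR need a polynomial sample size in the same class.

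Several ingredients come from earlier work. Superposing Poisson arrivals with random lifetimes is classical. The principle that a small overlap gives a small maximal correlation appears in Dembo et al.\ (2001), and we implement it with the covariance identity of Last and Penrose (2011). Han and Wu (2019) show that $\beta$-mixing coefficients can depend strongly on the dimension. Recursive splitting with gaps is used by Banna et al.\ (2016) for geometrically $\beta$-mixing matrices. Harmonic means of covariance matrices are studied by Lodhia et al.\ (2019). Li et al.\ (2022) and Cen et al.\ (2026) aggregate local estimates in factor models to resist heavy tails.

Section~2 gives the model and the conditions. Section~3 presents the least favourable noise, the estimator and the main theorems. Section~4 contains two further examples, and Section~5 concludes. The proofs are in the Appendix.

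We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle A,A'\rangle=\tr(A^\top A')$, and $A\preceq A'$ if $A'-A$ is nonnegative definite. The smallest eigenvalue is $\lambda_{\min}$, and $\bm 1_p$ is the vector of ones. Logarithms are natural. The constants implied by $\lesssim$ and $\asymp$ depend only on the numbers $a$ and $B$ fixed below.

\section{Methodology}

\subsection{Two-way Factor Models}

We observe
\begin{equation}\label{eq:model}
\bm Y_t=\bm R\bm F_t\bm C^\top+\bm E_t,\qquad t=1,\dots,n.
\end{equation}
The loading matrices $\bm R$ and $\bm C$ are nonrandom, of sizes $p\times r$ and $q\times c$. The factors $\bm F_t$ and the errors $\bm E_t$ have mean zero. For $\delta,\omega\in[0,1]$, put
\[
\lambda=p^{1-\delta}q^{1-\omega},\qquad D=p^\delta q^\omega=pq/\lambda .
\]
We call $\lambda$ the factor strength. All limits are taken as $p,q,D\to\infty$. We write $\bm\Sigma_e=\Cov(\vect\bm E_t)$, and \emph{white} means serially uncorrelated.

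\subsection{Regularity Conditions}

Fix $a>1$ and an integer $B\ge5$. Let $\nu$, which may vary with $p$ and $q$, satisfy $\max(p,q)\le\nu\le pq$. Denote by $\mathcal P(\nu)$ the class of models \eqref{eq:model} that satisfy the following conditions.

\begin{assumption}\label{as}\rm\
\begin{itemize}
\item[(A1)] $1\le r,c\le B$, and the eigenvalues of $\bm R^\top\bm R/p^{1-\delta}$ and $\bm C^\top\bm C/q^{1-\omega}$ lie in $[1/B,B]$.
\item[(A2)] $\alpha(h)\le Bh^{-a}$ for $h\ge1$. Here $\alpha(h)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $i$, all $A\in\sigma(\bm F_t,\bm E_t:t\le i)$ and all $A'\in\sigma(\bm F_t,\bm E_t:t\ge i+h)$.
\item[(A3)] $\E\|\bm F_t\|_F^2\le B$. For all $t$ and $x>0$,
\[
P\Big\{\lambda_{\min}\Big(\sum_{s=t}^{t+B-1}\bm F_s\bm F_s^\top\Big)\le x\Big\}\le Bx^{1/B},
\]
and the same holds with $\bm F_s^\top\bm F_s$ in place of $\bm F_s\bm F_s^\top$.
\item[(A4)] The entries of $\bm E_t$ have variances at most $B$. Moreover, $\|\E(\bm E_t\bm E_t^\top)\|_2\le B\nu$ and $\|\E(\bm E_t^\top\bm E_t)\|_2\le B\nu$.
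\end{itemize}
\end{assumption}

Condition (A1) corresponds to (C1) of Xia (2025). Condition (C2) there asks that $\sum_h\alpha(h)^{1-2/\gamma}$ be bounded for some $\gamma>2$. It implies (A2) with $a=\gamma/(\gamma-2)$, and it follows from (A2) when $\gamma>2a/(a-1)$.

The small-ball bound in (A3) and the level $\nu$ in (A4) are additions. The former says that the factors seldom degenerate over $B$ consecutive times. For large $B$ it holds, for example, for the Gaussian autoregressive factors in Xia's simulations. As for the latter, $\nu=pq$ imposes nothing beyond bounded variances, while $\|\bm\Sigma_e\|_2\le B$ permits $\nu=\max(p,q)$. Our main regime is
\begin{equation}\label{eq:regime}
\nu\le\lambda D^{-\epsilon}\quad\text{for a fixed }\epsilon>0 .
\end{equation}
If $p$ and $q$ have the same order and $\nu=\max(p,q)$, this means $0<\delta+\omega<1$.

\section{The Minimal Sample Size for Identifying The Numbers of Factors}

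\subsection{A White Noise Made of Temporary Factors}\label{sec:noise}

Both bounds are governed by the function
\[
\psi(x)=b(\log x-\vartheta\log\log x)^2,\qquad b=\frac a{2\log2},\qquad\vartheta=1-\frac1{2a}.
\]
For a large constant $K=K(a)$ and integers $l\ge1$, define
\[
W(l)=\frac{De^{-\psi(Kl)}}{\sum_{s\ge1}e^{-\psi(Ks)}},\qquad \pi(l)=W(l)-W(l+1).
\]
A \emph{mark} is a random sequence $\xi_t=g_t\bm x\bm y^\top$, $t\in\mathbb Z$, with $g_t=(\varepsilon_t+\sigma\varepsilon_{t-1})/\sqrt2$. Here the $\varepsilon_t$ are standard normal, the variables $\sigma\in\{\pm1\}$, $\bm x\in\{\pm1\}^p$ and $\bm y\in\{\pm1\}^q$ are uniform, and all are independent.

For each $i\in\mathbb Z$ and $l\ge1$, independently, draw a Poisson number of points with mean $\pi(l)$ and give each an independent mark. A point $(i,l,\xi)$ is \emph{active} at the times $i,\dots,i+l-1$. Set
\begin{equation}\label{eq:noise}
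\bm E_t=D^{-1/2}\sum_{(i,l,\xi)\text{ active at }t}\xi_t .
\end{equation}
This process is strictly stationary, and the mean number of active points is $\sum_lW(l)=D$. Since $\E g_t^2=1$ and $\E g_tg_{t+h}=0$ for $h\ge1$, it is white with $\bm\Sigma_e=\bm I_{pq}$. Each entry has moment generating function $\exp\{D(e^{s^2/(2D)}-1)\}$, so all its moments are bounded uniformly in $D\ge1$.

\subsection{Harmonic-ratio Estimators}

Choose an integer $N\le n/B$ and a number $\mu>0$. Divide the first $BN$ time points into consecutive blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $B$, and put
\[
\bm A_i=\mu\bm I_p+\sum_{t\in\mathcal B_i}\bm Y_t\bm Y_t^\top,\qquad
\widehat{\bm H}=\Big(\frac1N\sum_{i=1}^N\bm A_i^{-1}\Big)^{-1}.
\]
Let $\hat\theta_1\ge\dots\ge\hat\theta_p$ be the eigenvalues of $\widehat{\bm H}$. The harmonic-ratio (HR) estimator of $r$ is
\[
\hat r_{\rm HR}=\arg\max_{1\le j\le p/2}\hat\theta_j/\hat\theta_{j+1}.
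\]
Applying the same steps to $\bm Y_t^\top$ gives $\hat c_{\rm HR}$. Each estimator takes $N+1$ matrix inversions and one eigendecomposition.

\subsection{Asymptotic Properties}

\begin{theorem}\label{th:lower}
There is $k_0=k_0(a)>0$ such that, if $n\le k_0n_*(D)$, then
\begin{equation}\label{eq:imposs}
\liminf\,\inf_{\hat r}\sup_{P\in\mathcal P(\nu)}P(\hat r\ne r)\ge\frac12,\qquad
\liminf\,\inf_{\hat c}\sup_{P\in\mathcal P(\nu)}P(\hat c\ne c)\ge\frac12,
\end{equation}
where the infima are over all estimators. This remains true if the errors are known to be the process \eqref{eq:noise} and the factors are independent Gaussian MA(1) series, independent of the errors.
\end{theorem}

\begin{theorem}\label{th:upper}
Let $\kappa=4B+2a+17$. There is $K_1=K_1(a,B)$ such that, if
\begin{equation}\label{eq:tuning}
\nu\le\mu\le\lambda N^{-\kappa}\qquad\text{and}\qquad K_1n_*(pq/\mu)\le N\le n/B,
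\end{equation}
then $\sup_{P\in\mathcal P(\nu)}P\{(\hat r_{\rm HR},\hat c_{\rm HR})\ne(r,c)\}\to0$.
\end{theorem}

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime}. There are constants $0<k_0<K_0$, depending only on $a$ and $B$, with the following properties.
\begin{itemize}
\item[\rm(i)] If $n\le k_0n_*(D)$, neither $r$ nor $c$ can be estimated consistently, uniformly over $\mathcal P(\nu)$.
\item[\rm(ii)] If $n\ge K_0n_*(D)$, the HR estimators with $N=\lfloor K_0n_*(D)/B\rfloor$ and $\mu=\lambda N^{-\kappa}$ are consistent, uniformly over $\mathcal P(\nu)$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
First, the models used for Theorem~\ref{th:lower} satisfy (C1)--(C5) of Xia (2025). Hence the order $n_*(D)$ is unchanged if these conditions, exact whiteness, or $\bm\Sigma_e=\bm I_{pq}$ are added to the class. Second, Theorem~\ref{th:upper} needs only two moments of the errors. It uses neither whiteness, nor stationarity, nor independence between factors and errors. Third, the form of \eqref{eq:nstar} has a short explanation. In the worst case, doubling a window of length $m$ multiplies the number of noise directions that persist through it by about $(m/\log m)^{-a}(\log m)^{-1/2}$. One starts with $D$ directions, and $n_*(D)$ is the length at which none is left.
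\end{remark}

\begin{remark}\rm
The tuning in Theorem~\ref{th:main} uses $a$, $\delta$ and $\omega$. When $\nu=\max(p,q)$, one may instead take $\mu=\nu$ and $N=\lceil\exp\sqrt{2\log\min(p,q)}\,\rceil$, which use none of them. Then \eqref{eq:tuning} eventually holds whenever $\lambda\ge\max(p,q)\min(p,q)^\epsilon$ and $n\ge BN$, so the sample size is still subpolynomial. The constants are not optimized, and we make no finite-sample claim.
\end{remark}

\section{Examples}

\subsection{Max-type and Sum-type Estimators}

We recall the estimators of Xia (2025). Fix numbers of lags $h_0,h_1\ge1$, and let
\[
\widehat{\bm\Sigma}(h)=\frac1{n-h}\sum_{t=1}^{n-h}\bm Y_t\bm\Pi\bm Y_{t+h}^\top,\qquad
\widehat{\bm M}=\sum_{h=1}^{h_0}\widehat{\bm\Sigma}(h)^\top\widehat{\bm\Sigma}(h).
\]
The one-step version has $\bm\Pi=\bm I_q$. In the two-step version, $\bm\Pi$ projects onto the leading $m\ge2$ eigenvectors of the one-step matrix $\widehat{\bm M}$ of the transposed data. Write $\widehat{\bm\Sigma}(h)$ in the ordered eigenbasis of $\widehat{\bm M}$, and delete the first $i-1$ rows and columns to obtain $\widehat\Gamma_i(h)$. Let $T_i$ be the largest absolute entry of $\widehat\Gamma_i(1),\dots,\widehat\Gamma_i(h_1)$, and let $G_i$ be the sum of their squared entries. Then $\hat r_{\rm MR}$ maximizes $T_i/T_{i+1}$ and $\hat r_{\rm SR}$ maximizes $(G_i-G_{i+1})/(G_{i+1}-G_{i+2})$ over $1\le i\le p/2$.

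\begin{theorem}\label{th:ratio}
Suppose $\lambda\ge\max(p,q)$, $n\to\infty$ and $n=o(D^{1+1/a})$. There are models in $\mathcal P(\max(p,q))$ with white errors, $\bm\Sigma_e=(1+o(1))\bm I_{pq}$ and bounded entrywise moments of every order, under which
\[
\liminf P(\hat r_{\rm MR}\ne r)\ge e^{-1},\qquad\liminf P(\hat r_{\rm SR}\ne r)\ge e^{-1}.
\]
This holds for both the one-step and the two-step versions, and likewise for the column estimators.
\end{theorem}

Xia's conditions admit every $a>1$. For MR and SR, therefore, the exponent $2$ in $n\gg D^2$ cannot be lowered under those conditions, even for cross-sectionally uncorrelated errors. The improvement in Theorem~\ref{th:main} requires a different estimator.

\subsection{Strongly Cross-correlated Errors}

The following elementary bound shows that a restriction such as \eqref{eq:regime} is needed.

\begin{theorem}\label{th:cross}
If $n=o(\nu^2/\lambda^2)$, then \eqref{eq:imposs} holds, even for Gaussian errors that are independent over time.
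\end{theorem}

Thus a polynomial sample size is necessary once $\nu\ge\lambda D^\epsilon$. At $\nu=pq$, the bound has the order $D^2$.

\section{Conclusion}

Under Assumption~\ref{as} and \eqref{eq:regime}, the sample size needed to determine the numbers of factors falls from the order $D^2$ to the order $n_*(D)$, and no further. The obstruction is not visible in the covariances or autocovariances of the errors. We have not determined the order when $\nu/\lambda=D^{o(1)}$, or whether the small-ball condition can be removed at no cost.

\section*{Appendix: Lemmas and Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $\eta$ denotes a positive constant that depends only on $a$ and may change between occurrences.

\begin{lemma}\label{le:psi}
There is $x_0=x_0(a)\ge e$ such that, for $x\ge x_0$, we have $\psi(x)\le b\log^2x$ and
\begin{equation}\label{eq:psi}
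\psi'(x)\asymp\frac{\log x}{x},\qquad-\psi''(x)\asymp\frac{\log x}{x^2},\qquad e^{\psi(2x)-\psi(x)}\asymp x^a(\log x)^{1/2-a}.
\end{equation}
For large $T$, the solution $x_T\ge x_0$ of $\psi(x_T)=\log T$ satisfies $x_T\asymp n_*(T)$.
\end{lemma}

\begin{proof}
Put $u=\log x$ and $\Psi(u)=b(u-\vartheta\log u)^2$. Then $\Psi'(u)=2b(u-\vartheta\log u)+O(1)$ and $\Psi''(u)=O(1)$, while $\psi'=\Psi'/x$ and $\psi''=(\Psi''-\Psi')/x^2$. Also,
\[
\Psi(u+\log2)-\Psi(u)=au-(a-1/2)\log u+O(1).
\]
Finally, $x_T=(\log x_T)^\vartheta\exp\sqrt{b^{-1}\log T}$ and $\log x_T\sim\sqrt{b^{-1}\log T}$.
\end{proof}

\subsection*{A.1\quad The Lower Bound}

\begin{lemma}\label{le:mix}
If $K=K(a)\ge x_0$ is large enough, then for every $h\ge2$ the process \eqref{eq:noise} has maximal correlation at most $h^{-a}$ between $\sigma(\bm E_t:t\le0)$ and $\sigma(\bm E_t:t\ge h)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one point.}
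Let $\mathcal N$ be the Poisson process of the points $(i,l,\xi)$, with intensity measure $\mathsf m$. Theorem~1.1 of Last and Penrose (2011) states that square integrable functionals $f,g$ of $\mathcal N$ satisfy
\begin{equation}\label{eq:fock}
\Cov(f,g)=\sum_{k\ge1}\frac1{k!}\langle \mathsf T_kf,\mathsf T_kg\rangle_{L^2(\mathsf m^k)},\qquad \mathsf T_kf(z_1,\dots,z_k)=\E\,\Delta_{z_1}\cdots\Delta_{z_k}f,
\end{equation}
where $\Delta_zf$ is the change in $f$ when the point $z$ is added.

Let $H_-\subset L^2(\mathsf m)$ consist of the functions that vanish unless $i\le0$, and on that set depend only on $(i,\min(i+l-1,0),\xi)$. Let $H_+$ consist of those that vanish unless $i+l-1\ge h$, and on that set depend only on $(\max(i,h),i+l-1,\xi)$. Let $\rho\le1$ be the norm of the product of the orthogonal projections onto these closed subspaces.

If $f$ is a function of $(\bm E_t)_{t\le0}$ and $g$ is a function of $(\bm E_t)_{t\ge h}$, then $\mathsf T_kf\in H_-^{\otimes k}$ and $\mathsf T_kg\in H_+^{\otimes k}$. Their inner product is therefore at most $\rho^k\|\mathsf T_kf\|\|\mathsf T_kg\|$ in absolute value. By \eqref{eq:fock} and the Cauchy--Schwarz inequality, the maximal correlation is at most $\rho$.

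Functions $g_-\in H_-$ and $g_+\in H_+$ are both nonzero only at points that start at $1-s$ and end at $h+t-1$ for some $s,t\ge1$. With the obvious notation,
\[
\langle g_-,g_+\rangle=\E_\xi\sum_{s,t\ge1}\pi(s+t+h-1)\,g_-(s,\xi)\,g_+(t,\xi),\qquad
\|g_\pm\|^2\ge\E_\xi\sum_{s\ge1}W(s)g_\pm(s,\xi)^2 .
\]
So $\rho$ is at most the $\ell^2$ operator norm of the symmetric nonnegative kernel
\[
J(s,t)=\frac{\pi(l)}{\sqrt{W(s)W(t)}},\qquad l=s+t+h-1.
\]
By Schur's test, $\rho\le\sup_s\sum_tJ(s,t)$.

\emph{Step 2: the kernel.}
Put $u=\log(Kl)$. By concavity and \eqref{eq:psi}, $\pi(l)\le K\psi'(Kl)W(l)\lesssim(u/l)W(l)$. The second derivative of $x\mapsto\psi(Kx)$ is at most $-\eta u/l^2$ on $[1,l]$. Expanding about $l/2$ gives
\[
\frac{\psi(Ks)+\psi(Kt)}2\le\psi(Kl/2)-\eta\frac{u(h-1)}l-\eta\frac{u(s-t)^2}{l^2}.
\]
Since $e^{\psi(Kl/2)-\psi(Kl)}\asymp(Kl)^{-a}u^{a-1/2}$, we obtain
\[
J(s,t)\lesssim K^{-a}\Big(\frac ul\Big)^ae^{-\eta(h-1)u/l}\,J_0(s,t)\lesssim(Kh)^{-a}J_0(s,t),
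\qquad J_0(s,t)=\frac{\sqrt u}le^{-\eta u(s-t)^2/l^2}.
\]

Fix $s$, and put $l_0=s+h$ and $u_0=\log(Kl_0)$. If $t\le2l_0$, then $l\asymp l_0$ and $u\asymp u_0$. By comparison with a Gaussian integral, these $t$ contribute $\lesssim1+\sqrt{u_0}/l_0\lesssim\sqrt{\log K}$ to $\sum_tJ_0(s,t)$. If $t>2l_0$, then $(t-s)/l\ge1/3$, so $J_0(s,t)\lesssim l^{-1-\eta}$, which has a bounded sum. Hence $\rho\lesssim K^{-a}\sqrt{\log K}\,h^{-a}$, and a large $K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\bm E_t$ be given by \eqref{eq:noise}. Let $f_{0,t}$ and $f_{1,t}$ be independent copies of the process $(\varepsilon_t+\varepsilon_{t-1})/\sqrt2$, independent of the errors. For sign vectors $\bm x,\bm y$, consider
\begin{equation}\label{eq:hyp}
\begin{aligned}
P_0:&\quad\bm Y_t=2D^{-1/2}f_{0,t}\bm1_p\bm1_q^\top+\bm E_t,\\
P_{\bm x,\bm y}:&\quad\bm Y_t=2D^{-1/2}f_{0,t}\bm1_p\bm1_q^\top+D^{-1/2}f_{1,t}\bm x\bm y^\top+\bm E_t .
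\end{aligned}
\end{equation}
The first model has $r=c=1$. The second has $\bm R=p^{-\delta/2}(2\bm1_p,\bm x)$, $\bm C=q^{-\omega/2}(\bm1_q,\bm y)$ and $\bm F_t=\diag(f_{0,t},f_{1,t})$. For large $p,q$, it satisfies (A1) with $r=c=2$ whenever $|\bm1_p^\top\bm x|\le p^{2/3}$ and $|\bm1_q^\top\bm y|\le q^{2/3}$. This covers a fraction $1-o(1)$ of the sign vectors.

Condition (A3) holds because $P(f_{j,t}^2\le x)\le\sqrt x$, and (A4) holds because $\bm\Sigma_e=\bm I_{pq}$. For $h\ge2$, the past of the factors, their future and the error process are mutually independent. Conditioning on the factors and applying Lemma~\ref{le:mix} gives $\alpha(h)\le h^{-a}$. The case $h=1$ of (A2) is trivial.

Let $\bar P$ be the uniform mixture of all the $P_{\bm x,\bm y}$. Let $M$ count the points with $\sigma=1$ that are active at all the times $1,\dots,n$. It is Poisson with mean $\zeta=\frac12\sum_{s\ge n}W(s)\ge W(n)/2$. On these times, the extra factor in $\bar P$ has exactly the law of one more such point. Thus the sample is generated from $M$ under $P_0$, and from $M+1$ under $\bar P$, by the same Markov kernel. The law of $M+1$ has density $j/\zeta$ at $j$ with respect to the law of $M$. The total variation distance between the laws of the sample is therefore at most
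\[
\tfrac12\E|M/\zeta-1|\le\tfrac12\zeta^{-1/2}.
\]

Choose $k_0$ so that $Kk_0n_*(D)\le x_D/2$ for large $D$. Then $W(n)\gtrsim e^{\psi(x_D)-\psi(x_D/2)}\to\infty$ by Lemma~\ref{le:psi}. Hence $P_0(\hat r\ne1)+\bar P(\hat r\ne2)\ge1-o(1)$, uniformly in $\hat r$. Discarding the $o(1)$ fraction of excluded sign vectors gives \eqref{eq:imposs}. The argument for $\hat c$ is identical.
\end{proof}

\subsection*{A.2\quad The Upper Bound}

We use Lemma~2.2 of Dehling and Philipp (1982). If $X,X'$ are random elements of the unit ball of a separable Hilbert space, and $\alpha$ is the strong mixing coefficient between their $\sigma$-fields, then
\begin{equation}\label{eq:DP}
|\E\langle X,X'\rangle-\langle\E X,\E X'\rangle|\le10\alpha .
\end{equation}

\begin{lemma}\label{le:key}
Let $\bm Z_1,\dots,\bm Z_N$ be random nonnegative definite matrices of any common size, with strong mixing coefficients at most $Bh^{-a}$. Suppose $\E\bm Z_i\preceq B\bm I$ and $\E\tr\bm Z_i\le BT$. There is $K_1=K_1(a,B)$ such that, as $T\to\infty$,
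\[
P\Big\{\sum_{i=1}^N(\bm I+\bm Z_i)^{-1}\succeq N^{-a-4}\bm I\Big\}\to1,
\]
uniformly over such sequences and over $N\ge K_1n_*(T)$.
\end{lemma}

\begin{proof}
Replace $\bm Z_i$ by zero when $\tr\bm Z_i>N^2T$. This preserves the hypotheses and changes the sequence with probability at most $B/N$. In this proof, $K$ is a new large constant, chosen in Step~4, and $N$ is large in terms of $a$, $B$ and $K$. The implied constants do not depend on $K$.

\emph{Step 1: persistent directions.}
For integers $0\le s<t\le N$, put $\bm G(s,t)=\sum_{s<i\le t}(\bm I+\bm Z_i)^{-1}$. Let $\bm P(s,t)$ be its spectral projection for the eigenvalues strictly below $N^{-a-2}(t-s)^{-2}$, and let $k(s,t)$ be the rank of this projection. We must show that $k(0,N)=0$ with probability tending to one.

We have $\bm P(s,t)\preceq N^{-a-2}\bm G(s,t)^{-1}\preceq N^{-a-2}(\bm I+\bm Z_t)$. Taking the inner product with $\bm P(s,t)$ gives $k\le N^{-a-2}(k+N^2T)$. Hence
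\begin{equation}\label{eq:basic}
k(s,t)\le T,\qquad\|\E\bm P(s,t)\|_2\le(1+B)N^{-a-2}.
\end{equation}
Next, suppose $s<u\le u'<t$, and that $u-s$ and $t-u'$ are at most $\frac23(t-s)$. We claim that
\begin{equation}\label{eq:merge}
k(s,t)\le4\langle\bm P(s,u),\bm P(u',t)\rangle .
\end{equation}
Call the two projections on the right $\bm P'$ and $\bm P''$. Then
\[
\bm G(s,t)\succeq\bm G(s,u)+\bm G(u',t)\succeq\tfrac94N^{-a-2}(t-s)^{-2}(2\bm I-\bm P'-\bm P'').
\]
Every unit vector $\bm v$ in the range of $\bm P(s,t)$ thus has $\bm v^\top(\bm P'+\bm P'')\bm v>3/2$. So $\bm P'+\bm P''$ has at least $k(s,t)$ eigenvalues above $3/2$. Its eigenvalues above $1$ are the numbers $1+\sigma_j$, where the $\sigma_j$ are the nonzero singular values of $\bm P'\bm P''$. Since $\sum_j\sigma_j^2=\langle\bm P',\bm P''\rangle$, the claim follows.

\emph{Step 2: the induction hypothesis.}
Put $\varphi(x)=\psi(x/K)$, $m_0=\exp\{(\log N)^{1/3}\}$ and $w(m)=\lfloor m/\sqrt{\log m}\rfloor$. For $t-s\ge m_0/4$, define $z(s,t)=e^{\varphi(t-s)}k(s,t)$. For $m=t-s\ge m_0/3$, define the box average
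\[
\bar z(s,t)=\frac1{w(m)^2}\sum_{0\le i,j<w(m)}z(s+i,t-j).
\]
We prove by induction on $m\ge m_0/3$ that
\begin{equation}\label{eq:IH}
P\{\bar z(s,t)>NTe^x\}\le x^{-20}\qquad\text{for all }x>0.
\end{equation}
By \eqref{eq:basic}, $\bar z(s,t)\le Te^{b\log^2m}$. The probability is therefore zero if $m\le m_0$ or if $x\ge b\log^2N$. Now let $m>m_0$ and $0<x<b\log^2N$, and assume \eqref{eq:IH} for all shorter intervals of length at least $m_0/3$.

\emph{Step 3: cutting the interval.}
Write $w=w(m)$ and $h=\lfloor m/\log m\rfloor$. Define three sets of $w$ integers each:
\[
S=\{s,\dots,s+w-1\},\quad S'=\{t-w+1,\dots,t\},\quad U=\{s+\lfloor m/2\rfloor+i:0\le i<w\}.
\]
For $u\in U$, put
\begin{align*}
\bm X_u&=\sum_{s'\in S}e^{\varphi(u-s')/2}\bm P(s',u),&V_u&=\frac1w\sum_{s'\in S}z(s',u),\\
\bm X_u'&=\sum_{t'\in S'}e^{\varphi(t'-u-h)/2}\bm P(u+h,t'),&V_u'&=\frac1w\sum_{t'\in S'}z(u+h,t').
\end{align*}
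The first line depends only on the $\bm Z_i$ with $i\le u$, and the second only on those with $i>u+h$.

By \eqref{eq:psi}, $\varphi'\asymp1/h$ and $|\varphi''|\asymp1/w^2$ on $[m/4,m]$. The lengths $l_1=u-s'$ and $l_2=t'-u-h$ equal $m/2+O(w)$, and $t'-s'=l_1+l_2+h$. With $\bar l=(l_1+l_2)/2$, it follows that
\[
e^{\varphi(t'-s')-\{\varphi(l_1)+\varphi(l_2)\}/2}\asymp e^{\varphi(2\bar l)-\varphi(\bar l)}
\asymp(m/K)^a(\log m)^{1/2-a}\asymp K^{-a}h^{a-1}w .
\]
Apply \eqref{eq:merge} to each $(s',t')\in S\times S'$ and average. For every $u\in U$, this gives
\[
\bar z(s,t)\lesssim K^{-a}h^{a-1}w^{-1}\langle\bm X_u,\bm X_u'\rangle .
\]
Since $\langle\bm P(s',u),\bm P(s'',u)\rangle\le k(s',u)$ and $\varphi'\gtrsim1/h$, summing over $s'\le s''$ in $S$ gives
\[
\|\bm X_u\|_F^2\le2\sum_{s'\le s''}z(s',u)e^{-\eta(s''-s')/h}\lesssim hwV_u .
\]
In the same way, $\|\bm X_u'\|_F^2\lesssim hwV_u'$. For any matrix, write $\widetilde{\bm X}=\bm X/\|\bm X\|_F$, with $\widetilde{\bm 0}=\bm0$. We have shown that
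\[
\bar z(s,t)\lesssim K^{-a}h^a\langle\widetilde{\bm X}_u,\widetilde{\bm X}_u'\rangle\sqrt{V_uV_u'} .
\]

We now bound the mean of this inner product. If $\bm P,\bm P'$ are independent random projections with ranks $k,k'$, the inequality $(kk')^{-1/2}\le(1/k+1/k')/2$, used where $kk'>0$, yields
\[
\langle\E\widetilde{\bm P},\E\widetilde{\bm P}'\rangle\le\tfrac12(\|\E\bm P\|_2+\|\E\bm P'\|_2).
\]
Both sides involve only the marginal laws, so this holds for dependent projections too. The summands of $\bm X_u$ are nonnegative definite, so $\widetilde{\bm X}_u\preceq\sum_{s'}\widetilde{\bm P}(s',u)$, and similarly for $\widetilde{\bm X}_u'$. By \eqref{eq:basic}, $\langle\E\widetilde{\bm X}_u,\E\widetilde{\bm X}_u'\rangle\le(1+B)N^{-a}$. Now \eqref{eq:DP} gives $\E\langle\widetilde{\bm X}_u,\widetilde{\bm X}_u'\rangle\lesssim h^{-a}$. Thus there are a constant $K_2=K_2(a,B)$ and random variables $\chi_u\ge0$ with $\E\chi_u\le1$ such that
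\begin{equation}\label{eq:rec}
\bar z(s,t)\le K_2K^{-a}\chi_u\sqrt{V_uV_u'}\qquad\text{for every }u\in U.
\end{equation}

\emph{Step 4: choosing the cut.}
Partition $S\times U$ into nine rectangles with sides at most $\lceil w/3\rceil$. In each one, take the corner $(s',u)$ with the smallest $s'$ and the largest $u$. It has $m_0/3\le u-s'<m$ and $\lceil w/3\rceil\le w(u-s')\le w$, so its box covers the rectangle. Hence $w^{-1}\sum_uV_u$ is at most the sum of nine box averages that satisfy \eqref{eq:IH}. If all nine are at most $NTe^{0.9v}$, then the fraction of $u$ with $V_u>NTe^v$ is at most $9e^{-0.1v}$. For $v$ above an absolute constant, we conclude that
\begin{equation}\label{eq:avg}
\frac1w\sum_{u\in U}P(V_u>NTe^v)\le9(0.9v)^{-20}+9e^{-0.1v}\le10(0.9v)^{-20}.
\end{equation}
Partitioning $(U+h)\times S'$ gives the same bound for $V_u'$.

Put $y=x+\log(K^a/K_2)$, which exceeds $x$ and any given absolute constant once $K$ is large. Apply \eqref{eq:avg} to $V_u$ and $V_u'$, with $v=1.5y$ and $v=0.3y$. Divide these four inequalities by their right sides and add them. This shows that there is a nonrandom $u\in U$ at which each of the four probabilities is at most $40(0.9v)^{-20}$.

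For this $u$, let $L=\log\{V_u/(NT)\}$ and $L'=\log\{V_u'/(NT)\}$. By \eqref{eq:rec}, the event $\bar z(s,t)>NTe^x$ implies $\log\chi_u+(L+L')/2>y$. It therefore implies at least one of
\[
\log\chi_u>0.1y,\qquad\max(L,L')>1.5y,\qquad\min(L,L')>0.3y .
\]
We use Markov's inequality for the first event and the mixing condition for the third:
\[
P\{\bar z(s,t)>NTe^x\}\le e^{-0.1y}+80(1.35y)^{-20}+1600(0.27y)^{-40}+Bh^{-a}.
\]
The second term is at most $y^{-20}/4$, because $1.35^{20}>320$. Fix $K$ so large that the first and third terms are also at most $y^{-20}/4$. The last term is at most $(b\log^2N)^{-20}/4\le x^{-20}/4$, because $h\gtrsim m_0/\log m_0$ eventually exceeds every power of $\log N$. Since $y\ge x$, this proves \eqref{eq:IH}.

\emph{Step 5: conclusion.}
Take $(s,t)=(0,N)$ and $x=\log N$. With probability at least $1-(\log N)^{-20}$,
\[
k(0,N)\le e^{-\varphi(N)}N^2\bar z(0,N)\le N^4Te^{-\psi(N/K)}.
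\]
If $N\ge K'x_T$ for a constant $K'>K$, then by \eqref{eq:psi},
\[
\psi(N/K)-\log T\ge\psi(N/K)-\psi(N/K')\ge\eta\log(K'/K)\log(N/K').
\]
For large $K'$ and $N$, this exceeds $4\log N$. Then $k(0,N)<1$, so $k(0,N)=0$. Finally, $x_T\asymp n_*(T)$ by Lemma~\ref{le:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By symmetry it suffices to treat $r$. For positive definite matrices, a Lagrange multiplier gives the parallel-sum formula (Anderson and Duffin, 1969)
\begin{equation}\label{eq:var}
\bm v^\top\widehat{\bm H}\bm v=\min\Big\{\frac1N\sum_i\bm v_i^\top\bm A_i\bm v_i:\ \frac1N\sum_i\bm v_i=\bm v\Big\}.
\end{equation}
Taking $\bm v_i=\bm v$ shows that $\widehat{\bm H}\preceq N^{-1}\sum_i\bm A_i$. By convexity, a nonnegative definite matrix that lies below every $\bm A_i$ also lies below $\widehat{\bm H}$. In particular, $\hat\theta_p\ge\mu$.

Let $\bm O$ and $\bm Q$ have orthonormal columns spanning those of $\bm R$ and $\bm C$, and let $\bm O^\dag$ be an orthonormal complement of $\bm O$. Since $pq/\mu\ge D$, we have $N\to\infty$. The following three bounds hold with probability tending to one, uniformly over $\mathcal P(\nu)$.

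\emph{The noise eigenvalues.}
We have $\bm O^{\dag\top}\bm A_i\bm O^\dag=\mu(\bm I+\bm Z_i)$, where
\[
\bm Z_i=\mu^{-1}\sum_{t\in\mathcal B_i}\bm O^{\dag\top}\bm E_t\bm E_t^\top\bm O^\dag .
\]
By (A2), (A4) and $\mu\ge\nu$, Lemma~\ref{le:key} applies with $T=pq/\mu$ and with $B^2$ in place of $B$. Restricting $\bm v$ and the $\bm v_i$ in \eqref{eq:var} to the range of $\bm O^\dag$, we get
\[
\hat\theta_{r+1}\le\|\bm O^{\dag\top}\widehat{\bm H}\bm O^\dag\|_2\le\mu N\Big\|\Big\{\sum_i(\bm I+\bm Z_i)^{-1}\Big\}^{-1}\Big\|_2\le\mu N^{a+5}.
\]

\emph{The smallest signal eigenvalue.}
By (A3), (A4) and Markov's inequality, outside an event of probability $O(1/N)$ every block satisfies
\[
\sum_{t\in\mathcal B_i}\bm F_t\bm F_t^\top\succeq N^{-2B}\bm I_r,\qquad\sum_{t\in\mathcal B_i}\|\bm E_t\bm Q\|_F^2\le N^2\mu .
\]
Moreover,
\[
\bm Y_t\bm Y_t^\top\succeq\bm Y_t\bm Q\bm Q^\top\bm Y_t^\top\succeq\tfrac12\bm R\bm F_t\bm C^\top\bm C\bm F_t^\top\bm R^\top-\bm E_t\bm Q\bm Q^\top\bm E_t^\top .
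\]
With (A1), this gives, for all $i$,
\[
\bm A_i\succeq N^{-2}\Big(N^2\mu\bm I_p+\sum_{t\in\mathcal B_i}\bm Y_t\bm Y_t^\top\Big)\succeq\frac{\lambda}{2B^2N^{2B+2}}\bm O\bm O^\top .
\]
Hence $\hat\theta_r\ge\lambda N^{-2B-3}$.

\emph{The largest eigenvalue.}
We have $\E\tr(\bm O^\top\widehat{\bm H}\bm O)\le\max_i\E\tr(\bm O^\top\bm A_i\bm O)\lesssim\mu+\lambda+\nu\lesssim\lambda$. Since $\widehat{\bm H}$ is positive definite, Markov's inequality gives
\[
\hat\theta_1\le\|\bm O^\top\widehat{\bm H}\bm O\|_2+\|\bm O^{\dag\top}\widehat{\bm H}\bm O^\dag\|_2\le N\lambda .
\]

Consequently, $\hat\theta_j/\hat\theta_{j+1}$ is at most $N^{2B+4}$ for $j<r$ and at most $N^{a+5}$ for $j>r$. At $j=r$ it is at least $(\lambda/\mu)N^{-2B-a-8}\ge N^{2B+a+9}$. Thus $\hat r_{\rm HR}=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) is Theorem~\ref{th:lower}. For (ii), any fixed $K_0$ gives $\log N\sim\sqrt{b^{-1}\log D}$. Hence $N^\kappa\le D^\epsilon$ eventually, and $\mu\ge\nu$ by \eqref{eq:regime}. Also $pq/\mu=DN^\kappa$, and
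\[
\sqrt{b^{-1}\log(DN^\kappa)}-\sqrt{b^{-1}\log D}\to\frac{\kappa}{2b}.
\]
So $n_*(pq/\mu)/n_*(D)\to e^{\kappa/(2b)}$, a limit that does not depend on $K_0$. Any $K_0>BK_1e^{\kappa/(2b)}$ therefore ensures \eqref{eq:tuning} for large $D$.
\end{proof}

\subsection*{A.3\quad The Examples}

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
Use the model $P_0$ in \eqref{eq:hyp}, which has $r=c=1$, with the following errors. Put $L=\lfloor n^{1/(a+1)}\rfloor$. At each time, a Poisson number of episodes with mean $1/n$ starts, and each episode lasts $L$ periods. An episode contributes $g_t(\bm x\bm y^\top+\bm x'\bm y'^\top)$, with $g_t$ as in Section~\ref{sec:noise} and independent uniform sign vectors. Let $\bm E_t$ be the sum of the active contributions plus a matrix whose entries are standard normal and independent across positions and times.

These errors are white, with $\bm\Sigma_e=(1+2L/n)\bm I_{pq}$ and bounded entrywise moments. For $h\ge2$, deleting the episodes that are active at both $0$ and $h$ makes the past and the future independent. There is no such episode if $h\ge L$. Otherwise one exists with probability at most $L/n\le L^{-a}\le h^{-a}$. Hence $\alpha(h)\le3h^{-a}$, and the model is in $\mathcal P(\max(p,q))$.

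With probability tending to $e^{-1}$, exactly one episode meets $\{1,\dots,n\}$ and it lies inside this set. Condition on this event, and put $\bm U=(\bm x,\bm x')/\sqrt p$ and $\bm V=(\bm y,\bm y')/\sqrt q$. Then $\bm U^\top\bm U$ and $\bm V^\top\bm V$ tend to $\bm I_2$ in probability. The episode's part of the $p\times nq$ matrix $(\bm Y_1,\dots,\bm Y_n)$ has squared spectral norm $O_p(pqL)$. The remainder has squared spectral norm $O_p(n\lambda+nq+p)=o_p(pqL)$, because $\lambda\ge\max(p,q)$ and $n/L=o(D)$. So, in spectral norm and uniformly over projections $\bm\Pi$,
\[
\frac n{pqL}\widehat{\bm\Sigma}(h)=\gamma_h\bm U\bm V^\top\bm\Pi\bm V\bm U^\top+o_p(1),
\]
where $\gamma_1=\sigma/2$ and $\gamma_h=0$ for fixed $h\ge2$.

The same expansion holds for the transposed data. It shows that the two leading eigenvectors of their one-step matrix asymptotically span the columns of $\bm V$. Hence $\bm V^\top\bm\Pi\bm V\to\bm I_2$ in both versions. In the eigenbasis of $\widehat{\bm M}$, the normalized $\widehat{\bm\Sigma}(h)$ is then $\gamma_h\diag(1,1,0,\dots,0)+o_p(1)$ in spectral norm.

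The difference $G_i-G_{i+1}$ involves only one row and one column at each lag. After normalization, we thus have, in probability,
\[
(T_1,T_2,T_3)\to(\tfrac12,\tfrac12,0),\qquad(G_1-G_2,\,G_2-G_3,\,G_3-G_4)\to(\tfrac14,\tfrac14,0).
\]
Both ratios tend to $1$ at $i=1$ and to infinity at $i=2$. With conditional probability tending to one, neither estimator equals $1$. The column case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cross}]
Fix sign vectors with $|\bm1_p^\top\bm x|\le1$ and $|\bm1_q^\top\bm y|\le1$. In \eqref{eq:hyp}, take $\bm E_t=\{\nu/(pq)\}^{1/2}e_t\bm x\bm y^\top$ with independent standard normal $e_t$. For large $p,q$, both models belong to $\mathcal P(\nu)$. They differ only in that $e_t$ is replaced by $e_t+(\lambda/\nu)^{1/2}f_{1,t}$. Let $\bm\Gamma$ be the covariance matrix of $(f_{1,t})_{1\le t\le n}$. The Kullback--Leibler divergence of $P_{\bm x,\bm y}$ from $P_0$ is at most $(\lambda/\nu)^2\|\bm\Gamma\|_F^2/4\le n\lambda^2/\nu^2\to0$. Pinsker's inequality gives \eqref{eq:imposs}.
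\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. \emph{Econometrica} 81, 1203--1227.
\item Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26, 576--594.
\item Banna, M., Merlev\`ede, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices Theory Appl.} 5, 1650006.
\item Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.
\item Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118, 1038--1055.
\item Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. \emph{J. Amer. Statist. Assoc.} 117, 94--116.
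\item Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. \emph{Ann. Statist.} 52, 364--391.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.
\item Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.
\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Ann. Statist.} 52, 2641--2667.
\item Han, Y., Chen, R. and Zhang, C.-H. (2022). Rank determination in tensor factor model. \emph{Electron. J. Stat.} 16, 1726--1803.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.} 40, 694--726.
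\item Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 663--690.
\item Li, Z., He, Y., Kong, X. and Zhang, X. (2022). Manifold principle component analysis for large-dimensional matrix elliptical factor model. arXiv:2203.14063.
\item Lodhia, A., Levin, K. and Levina, E. (2019). Matrix means and a novel high-dimensional shrinkage phenomenon. arXiv:1910.07434.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\item Xia, Q. (2025). Determining the number of factors in two-way factor model of high-dimensional matrix-variate time series: a white-noise based method for serial correlation models. arXiv:2501.13614.
\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229, 201--217.
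\end{list}

\end{document}
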